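# Limits of conditional randomization tests of causal effects in two-stage experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional randomization tests under interference compare outcomes that the null hypothesis makes imputable. We show what this leaves out in two-stage experiments with equal-sized households, a pure control arm and a correct exposure mapping. Validity is required in every finite population, and power is computed for independent, identically distributed households. Against a class of alternatives that we call masked, every conditioning mechanism has power at most $\alpha$ at all sample sizes, as does every test whose null rejection probability always equals $\alpha$. For each design we find the smallest level at which a conservative test can detect some masked alternative with certainty. For the primary effect in the design of Basse, Feller and Toulis, with three units per household, seven households suffice at the 5% level. The loss is also unbounded for constant additive effects. In a constructed one-factor model, a valid 95% confidence set from seven households is a single point, while inverting conditional randomization tests on $K$ households gives expected length of order at least $K^{-1/2}$. In an exchangeable Gaussian model we determine exactly which changes in intraclass correlation reveal a primary effect.

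## 1 Introduction

When units interact, a hypothesis that equates two exposures does not determine all the missing potential outcomes, and Fisher's randomization test cannot be applied directly. Aronow (2012) and Athey et al. (2018) restored validity by restricting the test to a set of focal units. Basse et al. (2019) allowed that set to depend on the observed assignment through a conditioning mechanism. They use this freedom to remove units whose exposure the hypothesis does not mention, on the ground that such units are uninformative.

Later work has constructed better conditioning events (Puelz et al., 2022; Liu et al., 2026) or replaced them by pairwise comparisons (Zhong, 2024). This leaves open how much any such refinement can achieve, and whether the removed units are in fact uninformative.

In this paper we study both questions for two-stage designs with equal-sized households and a pure control arm. We take the exposure mapping to be correct, require validity in every finite population, and measure power for households drawn independently from a common law. Our lower bound covers all conditioning mechanisms, all dependence-robust ways of combining their p-values, all tests of exact size, and all valid tests that ignore the removed units. None of them has power above its level against a masked law, under which the two exposures give the same outcome distribution on each set of units that can receive both.

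Other valid tests can detect such laws, and a single combinatorial constant of the design says how few households they need in the best case. Suppose that $r$ randomly chosen units in each treated household share a third exposure. Then some masked law is detectable if and only if $r\ge2$, and we find the largest possible power for every sample size and level.

We apply these results to the design of Basse et al. (2019), under their stratified interference assumption. No masked law can be detected for their spillover hypothesis, or in households of two. For their primary effect hypothesis in households of three, seven households can give power one at the 5% level, while conditioning has power at most 5% with any number of households. We then construct an example with a constant additive effect in which the loss in sample size is unbounded. Finally, in a Gaussian model with households of size $n\ge3$, a rise in intraclass correlation of more than $4/(n+2)$ is evidence of a primary effect that no conditioning mechanism can use. Proofs are in the Appendix.

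## 2 General results for tests in two-stage designs

### 2.1 Designs, tests and power

There are $K$ households of $n$ units. The first stage selects $K_1\ge1$ households completely at random for treatment, leaving $K_0=K-K_1\ge1$ controls. A control household has assignment $Z_k=0$. Each treated household independently receives $Z_k=s$ with probability $q_s>0$, where $s$ ranges over a finite set $\mathcal S$.

Unit $i$ of household $k$ has exposure $h_i(Z_k)$, and we observe the real number $Y_{ki}\{h_i(Z_k)\}$. We assume that $h_i(0)=a$ and that $h_i(s)\ne a$ for $s\in\mathcal S$. A population is a fixed array of potential outcomes $Y_{ki}(e)$. The hypothesis is the exposure contrast

$$H_0:\ Y_{ki}(a)=Y_{ki}(b)\quad\text{for all }k,i .$$

Write $E_s=\{i:h_i(s)=b\}$. A unit whose exposure is neither $a$ nor $b$ is *outside the contrast*.

**Example 1.** In the *uniform design* with parameter $r\in\{1,\dots,n-1\}$, the assignment $s$ is a uniformly random set of $r$ units. These units have exposure $c$, and the others have exposure $b$.

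Basse et al. (2019) treat one unit per treated household. Under stratified interference (Hudgens and Halloran, 2008), an exposure is the pair (own treatment, household treatment), with $a=(0,0)$. Their spillover hypothesis has $b=(0,1)$ and $r=1$. Their primary effect hypothesis has $b=(1,1)$, $c=(0,1)$ and $r=n-1$. We call the latter the *primary design*, and index its assignments by the treated unit $j$.

A test is a Borel function $\phi(Z,Y^{\rm obs})\in[0,1]$, the probability of rejecting. Fix $\alpha\in(0,1)$. The test is *valid* at level $\alpha$ if $E_Z(\phi)\le\alpha$ in every population satisfying $H_0$. It is *similar* if $E_Z(\phi)=\alpha$ in every such population.

A *household law* $\mu$ is a distribution for the potential outcomes of one household. The power against $\mu$ is the rejection probability when households are drawn independently from $\mu$ and then randomized.

### 2.2 What conditioning mechanisms can detect

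Under $H_0$ a household is a vector $x\in\mathbb R^V$. The index set $V$ has a coordinate $i$ for the common value $Y_i(a)=Y_i(b)$, and a coordinate $(i,e)$ for each other exposure $e$ that unit $i$ can receive. Assignment $s\in\{0\}\cup\mathcal S$ reveals a set $V_s\subseteq V$ of $n$ coordinates. In particular $V_0=\{1,\dots,n\}$, and $V_0\cap V_s=E_s$ for $s\in\mathcal S$.

A *response family* $P=(P_s)$ gives a probability law on $\mathbb R^{V_s}$ for each $s\in\{0\}\cup\mathcal S$. Data are generated from $P$ by drawing $Z$ and then, independently, the outcomes of household $k$ from $P_{Z_k}$. Every household law induces a response family, and power depends on the law only through this family.

**Definition 1.** A response family is *null* if its members are the margins of one probability law on $\mathbb R^V$. It is *coherent* if $P_s$ and $P_{s'}$ have the same margin on $V_s\cap V_{s'}$ for all $s,s'$. An *overlap test* of level $\alpha$ is a test that rejects with probability at most $\alpha$ under every coherent family.

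A test is valid exactly when it has level $\alpha$ under every null family. Null families are coherent, so overlap tests are valid.

**Definition 2.** A household law is *masked* if $\{Y_i(a)\}_{i\in E_s}$ and $\{Y_i(b)\}_{i\in E_s}$ have the same distribution for every $s\in\mathcal S$.

In the primary design this says that $Y_j(0,0)$ and $Y_j(1,1)$ have the same distribution for each $j$. Every unit may still have a nonzero effect.

We recall the general test of Basse et al. (2019). An event $\mathcal C$ is drawn from a discrete conditioning mechanism $m(\mathcal C\mid Z)$. The statistic $T$ must be imputable: under $H_0$,

$$T\{Z'\mid Y(Z'),\mathcal C\}=T\{Z'\mid Y(Z),\mathcal C\}$$

whenever $(Z,\mathcal C)$ and $(Z',\mathcal C)$ both have positive probability. The p-value is the probability, for $Z'$ drawn from ${\rm pr}(\cdot\mid\mathcal C)$, that $T(Z'\mid Y^{\rm obs},\mathcal C)$ is at least its observed value.

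**Theorem 1.** *Each of the following is an overlap test of level $\alpha$:*

*(a) any similar test of size $\alpha$;*

*(b) any conditional randomization test at level $\alpha$, whatever the mechanism and the imputable statistic;*

*(c) any combination of conditional randomization p-values by a rule that has level $\alpha$ under arbitrary dependence;*

*(d) any valid level-$\alpha$ test that ignores the outcomes of units outside the contrast.*

*Every overlap test of level $\alpha$ has power at most $\alpha$ against every masked law, for all $K_0$ and $K_1$.*

Part (c) covers, for example, twice the mean p-value over many focal sets (Vovk and Wang, 2020). Part (a) shows that the obstacle is broader than conditioning. A valid test that detects a masked law must be strictly conservative in some null population, and it cannot be enlarged to a similar test of the same level.

### 2.3 What valid tests can detect

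The null hypothesis also implies inequalities that involve more than two assignments.

**Example 2.** Take the primary design with $n\ge3$. Write $y_i$ for the common value of $Y_i(0,0)$ and $Y_i(1,1)$ under $H_0$, and $w_i=Y_i(0,1)$. For any metric $d$,

$$d(y_1,y_2)\le d(y_1,w_3)+d(y_2,w_3).$$

The three terms are observed under three different assignments. Averaging over triples, the mean distance between siblings under control is at most twice the mean distance between a treated unit and an untreated sibling. A treatment that makes siblings very alike violates this inequality, even if it changes no marginal distribution.

More generally, call Borel functions $g_s:\mathbb R^{V_s}\to[0,1]$ a *null inequality* if

$$\sum_{s\in\mathcal S}q_s\,g_s(x_{V_s})\le g_0(x_{V_0})\quad\text{for all }x\in\mathbb R^V. \tag{1}$$

Let $D$ be the average of $g_{Z_k}(Y^{\rm obs}_k)$ over treated households minus its average over control households. Let $K_*=\min(K_0,K_1)$.

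**Proposition 1.** *For any null inequality, $\exp\{-2K_*\max(D,0)^2/5\}$ is a valid p-value. Moreover, there are valid level-$\alpha$ tests, depending only on the design and the exposure mapping, whose power tends to one as $K_*\to\infty$ against every fixed response family that is not null.*

A masked law is therefore detectable exactly when its response family is not null.

## 3 The size of the gap for general exposure contrasts

Call $s,s'\in\mathcal S$ *linked* if some unit has the same exposure outside the contrast under both. Linked assignments reveal a common potential outcome, such as $w_3$ in Example 2.

Call a set $\mathcal F\subseteq\mathcal S$ *gluable* if the following holds for each connected component $\Gamma$ of the link graph on $\mathcal F$: the union $\bigcup_{s\in\Gamma}E_s$ is contained in $E_{s^*}$ for some $s^*\in\mathcal S$. Define

$$\theta=\max_{\mathcal F\text{ gluable}}\ \sum_{s\in\mathcal F}q_s,\qquad
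p^*=\binom{K}{K_0}^{-1}\max_{0\le \ell\le K_1}\binom{K_0+\ell}{K_0}\theta^{\ell}. \tag{2}$$

Note that $p^*<1$ if and only if $\theta<1$.

**Theorem 2.** *Consider any design and exposure mapping as in Section 2.1.*

*(a) There is a masked law with finite support, not depending on $K_0$ or $K_1$, against which some test that is valid at level $p^*$ has power one.*

*(b) Every valid level-$\alpha$ test has power at most $\alpha+1-p^*$ against every masked law.*

*Hence some valid level-$\alpha$ test has power one against some masked law if and only if $\alpha\ge p^*$, and power above $\alpha$ if and only if $\theta<1$.*

*(c) In the uniform design,*

$$\theta=\lfloor n/r\rfloor\Big/\binom nr ,$$

*and the largest power of a valid level-$\alpha$ test against a masked law is exactly $\min(1,\alpha/p^*)$.*

The proof also gives $p^*\le\max(\theta,K_1/K)^{K_1}$. When $\theta<1$ and the treated fraction is fixed, $p^*$ decays exponentially in $K$.

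In the uniform design, $\theta=1$ only for $r=1$. In that case every coherent family is null. Indeed, we can draw $x_{V_0}$ from $P_0$ and then draw each remaining coordinate from its conditional law under the one assignment that reveals it. So for $r=1$ every valid test is an overlap test, which supports the exclusion of treated units from the spillover test of Basse et al. (2019). The conclusion fails for spillover tests once two units per household are treated, and for their primary effect test once $n\ge3$.

**Example 3.** In the primary design with $n\ge3$ we have $\theta=1/n$, and a simple law attains the bound. Let the $Y_i(0,0)$ be independent standard normal variables, and let all $Y_i(1,1)$ and $Y_i(0,1)$ equal one further standard normal variable. This law is masked.

Reject when outcomes are distinct within every control household and equal within every treated household. The power is one. Under $H_0$, a household with distinct $y_i$ shows equal outcomes for at most one choice of treated unit, by Example 2. The count in Appendix A.3 then shows that the level is $p^*$.

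For $n=3$, $K_0=3$ and $K_1=4$, formula (2) gives $p^*=4/105<0.04$. With six or fewer households of this size, $p^*\ge1/15$. Seven is thus the smallest number for which power one is possible at the 5% level.

## 4 Testing for primary effects

### 4.1 Constant additive effects

A nonzero constant effect is never masked, so one might hope that conditioning loses little in that case. We show that the loss can still be unbounded. Call a household law *exchangeable* if it is invariant under relabelling of the units.

**Proposition 2.** *In the primary design, let $\mu$ be exchangeable, and let $F_a$ and $F_b$ be the distributions of $Y_1(0,0)$ and $Y_1(1,1)$. The power of any level-$\alpha$ overlap test against $\mu$ is at most that of the most powerful level-$\alpha$ test of $F_a$ against $F_b$ from $K_1$ independent observations.*

Now let $n=3$ and $0\le\eta\le1/50$, and consider the one-factor model

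$$Y_i(0,0)=Y_i(0,1)=\Lambda_i\xi+\varepsilon_i,\qquad Y_i(1,1)=Y_i(0,0)+\tau. \tag{3}$$

The loadings $(\Lambda_1,\Lambda_2,\Lambda_3)$ are a uniformly random ordering of $(1,2,4)$. The household factor $\xi$ has a density $f$ supported in $[1,9/8]$, with $\sqrt f$ absolutely continuous on $\mathbb R$ and finite Fisher information $I=4\int\{(\sqrt f)'\}^2$. The errors are independent and identically distributed with $|\varepsilon_i|\le\eta$. The loadings, factor and errors are mutually independent.

Let $\mathcal X$ be the set of vectors $u\lambda$, where $u\in[1,9/8]$ and $\lambda$ is an ordering of $(1,2,4)$. Say that a vector *fits* if it is within $\eta$ of $\mathcal X$ in the maximum norm. Construct a confidence set $J$ as follows.

1. For each treated household, find all $t$ such that its outcome vector fits after $t$ is subtracted from the treated unit's outcome.
2. If every control household fits and some $t$ is common to all treated households, let $\hat t$ be the smallest such value and put $J=[\hat t-90\eta,\ \hat t+90\eta]$.
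3. Otherwise put $J=\mathbb R$.

We compare $J$ with sets obtained by *inverting overlap tests*. Such a set excludes $\tau_0$ when an overlap test, which may depend on $\tau_0$, rejects after $\tau_0$ is subtracted from the treated units' outcomes. We assume joint measurability in $\tau_0$ and the data. By Theorem 1(a), this class includes every confidence set whose coverage is exactly $1-\alpha$ in all populations with a constant primary effect.

**Theorem 3.** *Consider the primary design with $n=3$, and let $\delta=\max(p^*,3^{1-K_1})$.*

*(a) In every finite population with a constant primary effect, whether or not it follows (3), $J$ covers that effect with probability at least $1-\delta$. For $K_0=3$ and $K_1=4$, $\delta=4/105$.*

*(b) Under (3), for every $\tau$, the set $J$ contains $\tau$ and has length $180\eta$ with probability one.*

*(c) Under (3), any set obtained by inverting level-$\alpha$ overlap tests excludes $\tau_0$ with probability at most $\alpha+|\tau-\tau_0|(K_1I)^{1/2}/2$. Its expected Lebesgue measure is at least*

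$$\frac{2(1-\alpha)^2}{(K_1I)^{1/2}} .$$

For $\eta=0$, seven households give the 96% confidence set $\{\tau\}$. Every conditioning mechanism needs order $\tau^{-2}$ households to reject a zero effect with any fixed power above $\alpha$. The gap does not depend on a singular outcome distribution. For $\eta>0$ the outcome vector may have a smooth density, and conditioning needs order $\eta^{-2}$ households to match the length of $J$.

The set $J$ is tailored to (3) and is usually uninformative elsewhere. When $\delta<\alpha$, it can be intersected with a conditional randomization interval of level $\alpha-\delta$. For a fixed treated fraction, this change in level is exponentially small in $K$.

### 4.2 Gaussian households

Masked effects also arise in the usual variance components model. Let $\Sigma(\rho)$ be the $n\times n$ correlation matrix with all off-diagonal entries equal to $\rho$. For $\rho_0,\rho_1\in[0,1)$ and any constant $\tau^s$, suppose that the household outcome vectors satisfy

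$$Y(0,0)\sim N\{0,\Sigma(\rho_0)\},\qquad Y(1,1)\sim N\{0,\Sigma(\rho_1)\},\qquad Y_i(0,1)=Y_i(1,1)+\tau^s. \tag{4}$$

The observed intraclass correlation is $\rho_0$ in control households and $\rho_1$ in treated households. The law is masked, so no overlap test has power above its level.

**Theorem 4.** *Consider the primary design with $n\ge3$ and the law (4). If*

$$n\rho_1>\big[\{1+(n-1)\rho_0\}\{1+(n-1)\rho_1\}\big]^{1/2}+\big\{(1-\rho_0)(1-\rho_1)\big\}^{1/2}, \tag{5}$$

*then the valid tests of Proposition 1 have power tending to one as $K_*\to\infty$. If (5) fails, every valid level-$\alpha$ test has power at most $\alpha$ for all $K_0$ and $K_1$.*

Condition (5) never holds when $\rho_1\le\rho_0$. By the arithmetic–geometric mean inequality, it holds whenever

$$\rho_1-\rho_0>\frac{4(1-\rho_0)}{n+2}.$$

In classrooms of 30, for instance, a rise from $0.10$ to $0.22$ cannot be explained by spillovers alone. In households of three, direct substitution in (5) shows the same for a rise from $0$ to $0.7$.

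### 4.3 Comparison with existing results

Theorem 1(b) applies to the tests of Aronow (2012), Athey et al. (2018) and Basse et al. (2019), and to the biclique tests of Puelz et al. (2022). It also applies to the equality tests with several focal units per cluster of Liu et al. (2026), when one of the two arms is a pure control. The pairwise test of Zhong (2024) is unconditional, but for $H_0$ it uses only units exposed to $a$ or $b$. Its valid version is therefore covered by Theorem 1(d).

Gao et al. (2026) prove that no specification test of an exposure mapping is uniformly consistent against a richer mapping. Their bound applies to all tests in the worst case. Ours separates two classes of tests at the same alternative.

The distinction between coherent and null families is the classical marginal problem (Vorob'ev, 1962), and null inequalities are Bell inequalities in the sense of Bell (1964) and Fine (1982). Robins et al. (2015) connected Bell's inequality to the detection of interference, and van Dam et al. (2005) studied its statistical strength. We borrow two devices from this literature. One is the extension of coherent margins to a signed measure (Kellerer, 1964; Abramsky and Brandenburger, 2011). The other is the use of parity contradictions (Mermin, 1990). Andrews (2012) found that similarity is costly in testing moment inequalities, and Graham (2008) used variance contrasts to identify social interactions.

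To our knowledge, the constant in Theorem 2, the separation for additive effects in Theorem 3 and the threshold in Theorem 4 are new. In each case the alternative itself obeys the exposure mapping, and only the contrast hypothesis is false.

## 5 Discussion

Under a sharp null hypothesis, any conservative test can be enlarged to a similar one, because its size can be computed from the data. Our results show that this principle can fail badly for exposure contrasts. No choice of focal units repairs the loss, and neither does dependence-robust aggregation across focal sets.

The gains rest on the exposure mapping. If an untreated unit's outcome may depend on which sibling was treated, then no two assignments are linked and $\theta=1$. The permutation tests of Basse et al. (2019) remain valid under that weaker assumption, whereas ours need not. An analyst who doubts stratified interference should read our rejections as evidence against that assumption and $H_0$ jointly.

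Theorems 2 and 3 concern extreme cases, and we do not claim large gains for typical additive models. It remains open how to choose null inequalities that are efficient at moderate sample sizes, and what replaces $\theta$ in designs without a pure control arm.

## A Proofs of theorems and statements

### A.1 Proof of Theorem 1

Let $P$ be coherent. We first recall why there is a finite signed measure $Q$ on $\mathbb R^V$ with margins $P_s$.

For nonempty $L\subseteq\{0\}\cup\mathcal S$, the laws $P_s$ with $s\in L$ have a common margin on $\bigcap_{s\in L}V_s$. Extend this margin to a law $Q_L$ on $\mathbb R^V$ by setting the other coordinates to zero, and put

$$Q=\sum_{L\neq\emptyset}(-1)^{|L|+1}Q_L .$$

Fix $s$. If $L$ is nonempty and $s\notin L$, then $Q_L$ and $Q_{L\cup\{s\}}$ have the same margin on $V_s$, and they enter with opposite signs. Only $L=\{s\}$ remains, so the margin of $Q$ on $V_s$ is $P_s$. In particular, $Q$ has total mass one.

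(a) Similarity means that for all $x_1,\dots,x_K\in\mathbb R^V$,

$$\sum_z{\rm pr}(z)\,\phi\{z,(x_{k,V_{z_k}})_{k\le K}\}=\alpha .$$

Integrate against $Q^{\otimes K}$. The right side remains $\alpha$, and the left side becomes the rejection probability under $P$.

(b) Let $\tilde p$ be the conditional probability that the statistic strictly exceeds its observed value, plus an independent uniform multiple of the probability of a tie. Then $\tilde p$ is at most the p-value. Fix a null population and condition on $\mathcal C$. By imputability, the observed and resampled statistics are the same fixed function of $Z$ and of $Z'$. Both assignments have law ${\rm pr}(\cdot\mid\mathcal C)$, so $\tilde p$ is uniform. The test that rejects when $\tilde p\le\alpha$ is thus similar, and it rejects whenever the original test does. Now apply (a).

(c) Apply (b) at every level. Under $P$ each p-value is stochastically at least uniform, which is all that the combination rule requires.

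(d) By coherence, $P_s$ and $P_0$ agree on $E_s$. The data used by the test therefore have the same law under $P$ as under null households with $x_{V_0}\sim P_0$. Validity gives the claim.

Finally, the family induced by a masked law is coherent. Two treated assignments reveal the same potential outcomes on their overlap, and agreement with $P_0$ on $E_s$ is Definition 2. ∎

### A.2 Proof of Proposition 1

We use the following bound of Hoeffding (1963). Let $S$ be a sum of $m$ variables in $[0,1]$ that are either independent or sampled without replacement from a fixed list. Then $E\exp\{t(S-ES)\}\le\exp(mt^2/8)$ for all real $t$.

Fix a null population and let $u_k=g_0(x_{k,V_0})$. Write $D=D_1+D_2$. Here $D_1$ is the treated average of $g_{Z_k}(Y_k^{\rm obs})-u_k$, and $D_2$ is the treated average of $u_k$ minus the control average.

Given the first stage, the terms of $D_1$ are independent, and their means are nonpositive by (1). For $t\ge0$, the conditional expectation of $e^{tD_1}$ is therefore at most $\exp\{t^2/(8K_*)\}$.

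Up to sign, $D_2$ is the centred sum of $u_k$ over the smaller arm, multiplied by $K/(K_0K_1)\le2/K_*$. Thus $Ee^{tD_2}\le\exp\{4t^2/(8K_*)\}$.

It follows that $Ee^{tD}\le\exp\{5t^2/(8K_*)\}$, and so ${\rm pr}(D\ge d)\le\exp(-2K_*d^2/5)$ for $d>0$. This proves the first claim.

For the second claim, let $P$ be a family that is not null. Obtain $P^{(m)}$ by clipping each outcome to $[-m,m]$ and rounding it down to a multiple of $2^{-m}$. Suppose that each $P^{(m)}$ were the family of margins of a law $Q^{(m)}$. Every coordinate belongs to some $V_s$, so these laws would be tight, and a weak limit point would have margins $P_s$. This contradicts the choice of $P$. Hence some $P^{(m)}$ is not null.

On this finite grid the null families form a polytope, the convex hull of the families given by single points $x$. By strict separation there are rational-valued functions $f_s$ of the rounded outcomes such that

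$$\sum_{s\in\{0\}\cup\mathcal S}f_s(x_{V_s})\le0\ \text{ for all }x,\qquad \sum_{s\in\{0\}\cup\mathcal S}\int f_s\,dP_s>0 .$$

For small rational $\gamma>0$, the functions $g_0=1/2-\gamma f_0$ and $g_s=1/2+\gamma f_s/q_s$ form a null inequality. Under $P$, its statistic $D$ converges in probability to a positive constant.

There are countably many null inequalities of this form, over all grids. Enumerate them, and reject if for some $l$ the $l$th p-value is at most $\alpha2^{-l}$. This test is valid by the union bound. It does not depend on $P$, and its power under $P$ tends to one. ∎

### A.3 Proof of Theorem 2

(a) If some $E_s$ contains all $n$ units, then $\theta=p^*=1$ and the test that always rejects suffices. Assume otherwise.

Let $\mathcal N$ be the collection of sets of units that are contained in no $E_s$. An *array* assigns a bit $v_{iB}$ to each pair with $i\in B\in\mathcal N$, and $v_i$ denotes the bits of unit $i$. Call an array even if $\sum_{i\in B}v_{iB}$ is even for every $B\in\mathcal N$, and odd if every such sum is odd. Code all these finite objects by distinct real numbers.

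Draw a uniform even array $u$ and a uniform odd array $v$. Set $Y_i(a)=u_i$ and $Y_i(b)=v_i$, and let every other potential outcome be the code of the whole array $v$. For any $s$ and any $B\in\mathcal N$, the set $E_s\cap B$ is a proper subset of $B$. The bits of the units in $E_s$ are therefore independent and uniform under both $u$ and $v$, so the law is masked.

A control household *passes* if its outcomes form an even array. A household with assignment $s\in\mathcal S$ passes if there is an odd array $v$ such that each $i\in E_s$ shows $v_i$ and every other unit shows the code of $v$. Reject when all households pass. The power is one.

Consider a null household $x$ that would pass under control, and let $\mathcal F$ be the set of $s\in\mathcal S$ under which it would also pass. Each $s\in\mathcal F$ determines an odd array, and linked assignments determine the same one. On a component $\Gamma$ of $\mathcal F$, the even array $x_{V_0}$ thus agrees with a single odd array on all units in $B=\bigcup_{s\in\Gamma}E_s$. If $B\in\mathcal N$, the sum of the bits indexed by $B$ would be both even and odd. Hence $\mathcal F$ is gluable, and it has probability at most $\theta$.

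In a null population, let $A$ be the set of households that would pass under control. If $|A|<K_0$, the test never rejects. If $|A|=K_0+\ell$, rejection requires that all controls lie in $A$ and that the other $\ell$ households of $A$ pass under treatment. The probability is at most

$$\binom K{K_0}^{-1}\binom{K_0+\ell}{K_0}\theta^\ell\le p^* .$$

Multiplying this test by $\min(1,\alpha/p^*)$ gives a valid level-$\alpha$ test with power $\min(1,\alpha/p^*)$.

(b) Let $\mu$ be masked, with response family $P$. We construct two kinds of laws on $\mathbb R^V$.

The law $\nu_*$ draws from $\mu$, sets $x_i=Y_i(b)$, and keeps the outcomes outside the contrast. It has margin $P_s$ for every $s\in\mathcal S$.

Now let $\mathcal F$ be gluable. For a component $\Gamma$, put $B_\Gamma=\bigcup_{s\in\Gamma}E_s$ and $N_\Gamma=\bigcup_{s\in\Gamma}(V_s\setminus V_0)$. The sets $N_\Gamma$ are disjoint, because assignments in different components are not linked. Define $\nu_{\mathcal F}$ as follows.

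1. Draw $x_{V_0}$ from $P_0$.
2. For each $\Gamma$, draw $x_{N_\Gamma}$ from the conditional law under $\mu$ of these potential outcomes given $Y_{B_\Gamma}(b)=x_{B_\Gamma}$.
3. Set any remaining coordinates to zero.

Since $B_\Gamma\subseteq E_{s^*}$ for some $s^*$ and $\mu$ is masked, $x_{B_\Gamma}$ has the law of $Y_{B_\Gamma}(b)$. Therefore $\nu_{\mathcal F}$ has margin $P_s$ for every $s\in\{0\}\cup\mathcal F$.

Let $\ell$ attain the maximum in (2). Choose a set $A$ of $K_0+\ell$ households and, for each $k\in A$, a gluable set $\mathcal F_k$ of probability $\theta$. Draw the households independently, from $\nu_{\mathcal F_k}$ for $k\in A$ and from $\nu_*$ otherwise. Every resulting population satisfies $H_0$.

Let $G$ be the set of assignments $z$ such that all controls lie in $A$ and $z_k\in\mathcal F_k$ for each treated $k\in A$. Then ${\rm pr}(G)=p^*$. Given $Z=z\in G$, the observed outcomes have exactly the same law as under $\mu$. If $\beta(z)$ is the power against $\mu$ given $Z=z$, validity implies

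$$\sum_{z\in G}{\rm pr}(z)\beta(z)\le\alpha . \tag{6}$$

The power is therefore at most $\alpha+1-p^*$. The two equivalences follow from this bound and (a).

(c) In the uniform design, two distinct $r$-sets are linked exactly when they intersect. For distinct $s$ and $s'$, the set $E_s\cup E_{s'}$ has more than $n-r$ elements. A family is thus gluable exactly when its members are pairwise disjoint, which gives $\theta$.

In (6), choose $A$ uniformly at random. Choose the $\mathcal F_k$ by applying independent uniform permutations of the units to a largest disjoint family. Every fixed $z$ then lies in $G$ with probability

$$\frac{\binom{K_1}{\ell}}{\binom K{K_0+\ell}}\,\theta^\ell=\frac{\binom{K_0+\ell}{K_0}}{\binom K{K_0}}\,\theta^\ell=p^* .$$

Averaging (6) shows that the power is at most $\alpha/p^*$, and the test in (a) attains $\min(1,\alpha/p^*)$.

The first ratio in the last display equals $\binom{K_1}{K_1-\ell}/\binom K{K_1-\ell}$, which is at most $(K_1/K)^{K_1-\ell}$. This gives $p^*\le\max(\theta,K_1/K)^{K_1}$ for every design. ∎

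### A.4 Proof of Proposition 2

By exchangeability, one kernel $M(y,\cdot)$ gives the law of the $n-1$ untreated outcomes given the treated outcome $y$, whichever unit is treated. By averaging over permutations, we may take $M(y,\cdot)$ to be symmetric in its coordinates for every real $y$.

Define a family $P'$ with $P'_0=P_0$. Under $P'_j$, draw the treated outcome from $F_a$ and the other outcomes from $M$. Then $P'_j$ agrees with $P'_0$ on coordinate $j$. By symmetry of $M$, the laws $P'_j$ and $P'_{j'}$ agree on their $n-2$ common coordinates. So $P'$ is coherent.

Fix the $K_1$ outcomes of the treated units, listed in household order. Let $\psi$ be the rejection probability obtained by integrating over $Z$, the control households and the kernel $M$. The same function $\psi$ arises under $P$ and $P'$. Its integral under $F_a^{\otimes K_1}$ is at most $\alpha$, and its integral under $F_b^{\otimes K_1}$ is the power. ∎

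### A.5 Proof of Theorem 3

(a) The procedure is equivariant under shifts of the treated units' outcomes, so we may assume that the effect is zero. Write a household as $(y,w)$, as in Example 2. Let $R_j$ be the set of $t$ for which the vector with entries $y_j-t$ and $w_i$ $(i\neq j)$ fits.

We use the following fact. For integers $m,m'\in[-4,4]$ and $u,u'\in[1,9/8]$,

$$|mu-m'u'|<1/2\quad\text{implies}\quad m=m'. \tag{7}$$

In particular, suppose that $u\lambda$ and $u'\lambda'$ in $\mathcal X$ are both within $\eta$ of $w_i$ in coordinate $i$. Then $\lambda_i=\lambda'_i$ and $|u-u'|\le2\eta$.

*Step 1: each $R_j$ has diameter at most $10\eta$.* Take $t,t'\in R_j$, with corresponding points $u\lambda$ and $u'\lambda'$ of $\mathcal X$. The loadings agree in both coordinates other than $j$, so $\lambda=\lambda'$. Hence $|t-t'|\le2\eta+4|u-u'|\le10\eta$.

*Step 2: if $y$ fits, $j\ne j'$, $t\in R_j$, $t'\in R_{j'}$ and $|t-t'|\le10\eta$, then $|t|\le90\eta$.* Relabel so that $j=1$ and $j'=2$. Let $u\lambda$ and $u'\lambda'$ correspond to $t$ and $t'$, and let $y$ be within $\eta$ of $v\kappa\in\mathcal X$. The shared outcome $w_3$ gives $|u-u'|\le2\eta$. Therefore

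$$|y_1-y_2-(\lambda_1-\lambda_2')u|\le2\eta+|t-t'|+4|u-u'|\le20\eta .$$

Also $|y_1-y_2-(\kappa_1-\kappa_2)v|\le2\eta$. Since $22\eta<1/2$, (7) gives $\lambda_1-\lambda'_2=\kappa_1-\kappa_2\ne0$, and then $|u-v|\le22\eta$. A nonzero difference of two elements of $\{1,2,4\}$ determines the ordered pair, so $\lambda_1=\kappa_1$. Consequently

$$|t|\le|y_1-t-\lambda_1u|+|y_1-\kappa_1v|+4|u-v|\le90\eta .$$

*Step 3: counting.* Let $A$ be the set of households whose vector $y$ fits. If $0\notin J$, then all controls lie in $A$ and $|\hat t|>90\eta$. We may thus assume that $|A|=K_0+\ell$ with $\ell\ge0$. All controls lie in $A$ with probability $\binom{K_0+\ell}{K_0}/\binom K{K_0}$. Condition on such a first stage.

Select one treated household, outside $A$ if $\ell<K_1$, and condition on its second-stage assignment $j$. Let $R$ be its set $R_j$ with the interval $[-90\eta,90\eta]$ removed. If $0\notin J$, the set of every other treated household meets $R$. By Steps 1 and 2, for a household in $A$ this happens under at most one of its three assignments.

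The conditional probability that $0\notin J$ is therefore at most $3^{-\ell}$ if $\ell<K_1$, and at most $3^{1-K_1}$ if $\ell=K_1$. Since $\theta=1/3$, the unconditional probability is at most $\delta$. For $K_0=3$ and $K_1=4$, we have $\delta=\max(4/105,1/27)=4/105$.

(b) Under (3), every control household fits, and $\tau$ belongs to the set of every treated household. So $J$ has length $180\eta$, and $|\hat t-\tau|\le10\eta$ by Step 1.

(c) After $\tau_0$ is subtracted, the data follow (3) with effect $\Delta=\tau-\tau_0$. This law is exchangeable. By the Cauchy–Schwarz inequality, for any shift $t$,

$$\int\big\{\sqrt{f(x-t)}-\sqrt{f(x)}\big\}^2dx\le It^2/4 .$$

Given $(\Lambda_1,\varepsilon_1)$, adding $\Delta$ to $Y_1(0,0)$ is the same as shifting $\xi$ by $\Delta/\Lambda_1$, where $\Lambda_1\ge1$. By data processing, the squared Hellinger distance between $F_a$ and $F_b$, normalized as in this display, is at most $I\Delta^2/4$.

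Squared Hellinger distance is subadditive over products, and total variation is at most Hellinger distance. The total variation distance between $F_a^{\otimes K_1}$ and $F_b^{\otimes K_1}$ is thus at most $|\Delta|(K_1I)^{1/2}/2$. Proposition 2 gives the bound on the exclusion probability.

By Fubini's theorem, as in Pratt (1961), the expected measure of the confidence set is at least

$$\int\max\big\{0,\ 1-\alpha-|\Delta|(K_1I)^{1/2}/2\big\}\,d\Delta=\frac{2(1-\alpha)^2}{(K_1I)^{1/2}} .\qquad∎$$

### A.6 Proof of Theorem 4

By Proposition 1 and the definition of validity, it suffices to show that the response family is null exactly when (5) fails. Subtracting $\tau^s$ from the spillover outcomes does not affect this property, so take $\tau^s=0$. Write the two terms on the right side of (5) as $A$ and $B$, in that order.

Suppose that the family is null, with joint law $(y,w)$. Then $y$ has covariance $\Sigma(\rho_0)$, and $E(y_jw_i)=\rho_1$ for $i\ne j$. Since $n\ge3$, any two coordinates of $w$ are observed together under some assignment, so $w$ has covariance $\Sigma(\rho_1)$. With bars denoting household means,

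$$\frac1{n-1}\sum_{i\ne j}y_jw_i=n\bar y\bar w-\frac1{n-1}\sum_i(y_i-\bar y)(w_i-\bar w).$$

The left side has mean $n\rho_1$. We also have

$$E(n\bar y^2)=1+(n-1)\rho_0,\qquad E\Big\{\frac1{n-1}\sum_i(y_i-\bar y)^2\Big\}=1-\rho_0,$$

and likewise for $w$ with $\rho_1$. Applying the Cauchy–Schwarz inequality to each term on the right gives $n\rho_1\le A+B$.

Conversely, suppose that $\gamma=n\rho_1/(A+B)\le1$. Let $\Pi$ be the orthogonal projection onto constant vectors, and put

$$C=\gamma A\,\Pi-\gamma B\,(I_n-\Pi),\qquad
\Omega=\begin{pmatrix}\Sigma(\rho_0)&C\\ C&\Sigma(\rho_1)\end{pmatrix}.$$

The off-diagonal entries of $C$ equal $\gamma(A+B)/n=\rho_1$. In an orthonormal basis that diagonalizes $\Pi$, the matrix $\Omega$ splits into $2\times2$ blocks. These have positive diagonals and determinants $(1-\gamma^2)A^2$ or $(1-\gamma^2)B^2$, so $\Omega$ is positive semidefinite.

Let $(y,w)\sim N(0,\Omega)$. Then $y\sim N\{0,\Sigma(\rho_0)\}$, and for every $j$ the vector with entries $y_j$ and $w_i$ $(i\ne j)$ has law $N\{0,\Sigma(\rho_1)\}$. The response family is therefore null. ∎
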